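# The Price of Sparseness: Support Vectors, Accuracy, and Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

On noisy classification problems, support vector machines (SVMs) with a convex loss have linearly many support vectors. Various losses, mostly non-convex, have been proposed to avoid this. We show that there is a statistical obstruction which applies to every loss, model and regularizer: no method is at once sparse, optimally accurate, and limited to subexponentially many solutions. For the misclassification risk we find the exact trade-off between these three quantities on the standard family of hard problems. For the estimation of conditional probabilities we find the best accuracy at every fraction of support vectors, and show that a convex SVM with random margins attains it.

**Keywords:** Support vector machines, Sparseness, Non-convex losses, Minimax lower bounds, Conditional probabilities

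## 1. Introduction

Let $X$ be a compact metric space, $Y:=\{-1,1\}$ and $Z:=X\times Y$. A training set $T=(z_1,\dots,z_n)$, $z_i=(x_i,y_i)$, is drawn i.i.d. from an unknown distribution $P$ whose marginal $P_X$ has no atoms. We write $\mathcal R_P(f)$ for the probability that $\operatorname{sign}f(x)\ne y$, where $\operatorname{sign}0:=1$, and $\mathcal R_P$ for the Bayes risk. An SVM minimizes

$$\lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i))\tag{1}$$

over the reproducing kernel Hilbert space $H$ of a kernel $k$. Its solution has the form $\sum_i\alpha_ik(x_i,\cdot)$, and the samples with $\alpha_i\neq0$ are the *support vectors*.

Steinwart (2003) considered convex admissible losses, universal kernels and slowly decreasing $\lambda$. He proved that the fraction of support vectors is asymptotically at least $\mathcal R_P$. For differentiable losses it is at least the probability of the noisy region $\{x:0<P(1|x)<1\}$. For the hinge loss the sharp bound is $2\mathcal R_P$ (Steinwart, 2004). Bartlett and Tewari (2007) showed for a family of convex losses that sparseness is lost wherever conditional probabilities can be estimated.

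These theorems are derived from the shape of one fixed convex loss, so they leave open whether a better design removes the problem. Proposals include truncating the loss (Collobert et al., 2006; Wu and Liu, 2007), editing the training set (Bakır et al., 2005), and skipping outliers during online training (Ertekin et al., 2011). Consistency is too weak a criterion for judging them, because an SVM trained on $\sqrt n$ of the samples is both consistent and sparse. The real question is whether sparseness can be had *without losing accuracy*. Counting does not settle it. The choice of $m$ support vectors depends on all labels and can encode about $m\log(n/m)$ bits, which suffices to describe an optimal classifier even for $m\ll n$.

We answer this question for a class of methods that contains kernel machines with arbitrary losses, local minimization over arbitrary models, and gradient descent. Informally, our first main result (Theorem 2 and Corollary 3) says:

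*A method that learns noisy problems with $D$ degrees of freedom at the optimal rate needs either of the order of $\mathcal R_Pn$ support vectors or a number of solutions that is exponential in $D$.*

Thus the linear growth is not caused by a poor choice of convex loss, and a non-convex loss can escape it only by creating exponentially many local minima. The theorem gives the exact number of support vectors below which this happens, and the exact exponent.

Our second main result (Theorems 4 and 5) concerns conditional probabilities:

*Among all methods with a given fraction of support vectors and subexponentially many solutions, a convex SVM with random margins has asymptotically the smallest error. To match the least squares SVM, the fraction must be at least the probability of the noisy region.*

Hence both of Steinwart's bounds reappear as conditions for optimal accuracy. Moreover, sparseness and probability estimation become compatible once the loss may vary between samples.

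Several earlier ideas enter our work. The structure we require of a method is close to that of violator spaces (Gärtner et al., 2008). Our Lemma 7 is a version, for fixed $n$ and multiple solutions, of the spatial Markov property of Poisson hulls (Last and Molchanov, 2022). For stable compression schemes, a related property gives *upper* bounds on the generalization gap (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). Our hard problems are the usual ones from lower bounds for active learning (Kääriäinen, 2006; Beygelzimer et al., 2009), but here the learner sees all labels. The threshold in Theorem 2 is the mean duration of the sequential probability ratio test (Wald and Wolfowitz, 1948). The sampling probabilities implicit in Theorem 5 are known from subsampling with a pilot estimate (Fithian and Hastie, 2014; Ting and Brochu, 2018). A different resource, the number of kernel evaluations, was bounded from below by Cesa-Bianchi et al. (2015).

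Section 2 introduces the methods, explains the idea of the proofs, and presents the results with examples. Section 3 contains the proofs.

## 2. Bounding the Accuracy of Sparse Solutions

### 2.1 Methods, Solutions, and Support Vectors

We use only one feature of support vectors: a sample that is not one can be removed or inserted without disturbing the solution. A *partial training set* is an element of $(Z\cup\{*\})^n$, where $*$ marks a deleted sample.

**Definition 1** *A* method *consists of*

- *a set $\mathcal F$ of candidates, each of which determines a decision function, denoted by the same letter;*
- *a countable set $\mathcal S(T)\subset\mathcal F$ of* solutions *for every partial training set $T$;*
- *sets $Z_i(f)\subset Z$ of samples that $f$* ignores *in position $i$.*

*Whenever $z_i\in Z_i(f)$ and $T'$ arises from $T$ by deleting $z_i$, we require*

$$f\in\mathcal S(T)\iff f\in\mathcal S(T').\tag{2}$$

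*The* support vectors *of $f\in\mathcal S(T)$ are the undeleted samples with $z_i\notin Z_i(f)$, and $\#SV(f)$ is their number. The* multiplicity *of the method is*

$$N:=\sup_{Q,\vartheta}\ \mathbb E\operatorname{card}\mathcal S(T).$$

*Here $T$ is drawn from $Q^n$ with $Q_X\ll P_X$, and each sample is then deleted independently with probability $\vartheta$.*

A method may depend on $n$ and on a random seed independent of $T$. All probabilities and expectations include the seed. We assume that $\mathcal F$ is a standard Borel space and that all relations above are Borel. Sums over $\mathcal S(T)$ are then measurable by the Lusin–Novikov theorem.

**Example 1** *Kernel machines.* Let $k$ be strictly positive definite, for example universal. In (1) allow locally Lipschitz losses $L_i\ge0$ that may depend on $i$, $n$ and the seed, and omit the terms of deleted samples. A candidate is an expansion $f=\sum_{i\in I}\alpha_ik(x_i',\cdot)$ with $I\subset\{1,\dots,n\}$, distinct centres and nonzero coefficients. Put $\alpha_i:=0$ for $i\notin I$. The candidate is a solution if $x_i=x_i'$ for $i\in I$ and if all undeleted samples satisfy the stationarity condition

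$$-2n\lambda\alpha_i\in\partial_2L_i(y_i,f(x_i)),$$

where $\partial_2$ is the Clarke subdifferential in the second variable. Condition (2) holds with $Z_i(f):=\emptyset$ for $i\in I$, and $Z_i(f):=\{(x,y):0\in\partial_2L_i(y,f(x))\}$ otherwise. So, provided the stationary points are countable, this is a method, and $\#SV(f)$ has its usual meaning. For convex losses the stationarity condition is the quantified representer theorem of Steinwart (2003), and $N=1$.

**Example 2** *Arbitrary models.* Let $\mathcal S(T)$ be the set of strict local minimizers of $\Omega(w)+\sum_iL_i(z_i,w)$ over a separable metric space. Let $w$ ignore the samples whose loss is constant near $w$. Then $N$ is the largest expected number of strict local minimizers.

**Example 3** *Gradient descent.* Consider any algorithm that accesses the samples only through gradients of their losses, with deleted samples contributing the gradient $0$. Let the candidates be whole trajectories. A trajectory ignores a sample if its gradient vanishes at every step in which its position is used. Then $N=1$, whether or not the problem is convex. The support vectors are the samples that ever contribute a nonzero gradient.

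**Example 4** *Tuning.* A disjoint union of methods is a method, and its multiplicity is at most the sum of theirs. Our lower bounds hold for all solutions simultaneously. They therefore cover every data-dependent choice from a grid of kernels, losses and regularization parameters.

### 2.2 Towards a Proof: Certificates and Random Perturbations

We call a solution together with its support vectors a *certificate*. By (2), a certificate occurs for $T$ exactly if $T$ contains its support vectors and each remaining sample is ignored. Its likelihood is therefore a product over the $n$ positions, and the integral of this likelihood is the expected number of solutions (Lemma 7).

Next we perturb the distribution at random, with mean zero, and delete a tiny fraction of the samples. A deleted sample never conflicts with a certificate. This gain compensates the effect of the perturbation in every ignored position, and we obtain (Lemma 8):

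*A random perturbation lowers the log-likelihood of a certificate by essentially no more than if its support vectors were the whole sample.*

So the likelihood of a sparse certificate cannot be concentrated on the few distributions for which its decision function is accurate. Quantitatively, these distributions carry an exponentially small share of it. If accurate sparse certificates are nevertheless likely to occur, the total number of certificates must be exponentially large.

### 2.3 Results and Examples

We begin with the misclassification risk. Fix $R\in(0,1/2]$ and disjoint sets $A_1,\dots,A_D$ with $P_X(A_j)=2R/D$. For $h\in(0,1)$ and $\omega\in\{-1,1\}^D$, let $P_\omega$ have marginal $P_X$ and

$$P_\omega(1|x):=\frac{1+h\omega_j}2\quad\text{on }A_j,\qquad P_\omega(1|x):=1\quad\text{elsewhere.}$$

The Bayes risk is $(1-h)R$, and guessing $\omega$ gives the excess risk $Rh$ on average. For $t>0$ and $\gamma\in(0,1)$ we call a solution *$(t,\gamma)$-good* if

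$$\#SV(f)\le\frac{tD}{h^2}\qquad\text{and}\qquad\mathcal R_{P_\omega}(f)-\mathcal R_{P_\omega}\le(1-\gamma)Rh .$$

Put $t_\gamma:=\gamma\operatorname{artanh}\gamma$. For $t\le t_\gamma$ let $\rho\ge1$ be the unique solution of $t=\gamma\rho^{-3}\operatorname{artanh}(\gamma/\rho)$, and define

$$\kappa(t,\gamma):=t_\gamma-\frac{3\rho^2-1}{2}\,t+\frac12\log\frac{1-\gamma^2}{1-\gamma^2/\rho^2}.$$

We have $\kappa(t_\gamma,\gamma)=0$, and differentiation gives $\partial\kappa/\partial t=-(\rho^2-1)/2$. Hence $\kappa(t,\gamma)>0$ for $t<t_\gamma$.

**Theorem 2** *Let $\gamma\in(0,1)$, $0<t<t_\gamma$, $\delta>0$ and $\kappa:=\kappa(t,\gamma)$.*

*i) There is a $c>0$, depending only on $t,\gamma,\delta$, with the following property. For all $h\le c$, $D\ge1/c$, all $n$ and $R$, and every method, there is an $\omega$ with*

$$P_\omega^n\big(T:\mathcal S(T)\text{ contains a }(t,\gamma)\text{-good solution}\big)\le N e^{-(\kappa-\delta)D}.$$

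*ii) Let $h\to0$, $D\to\infty$ and $nRh^2/D\to\infty$. There is a method, consisting of $N=\lceil e^{(\kappa+\delta)D}\rceil$ independent runs of stochastic gradient descent for the ramp loss, which for every $\omega$ has a $(t,\gamma)$-good solution with probability tending to 1. Such a solution is found by minimizing the training error over the runs with at most $tD/h^2$ support vectors. If instead $t>t_\gamma$, a single run suffices.*

Note that $n$ does not enter the bound in *i)*. Once the number of support vectors is fixed, more data cannot overcome it. In comparison, a majority vote in each $A_j$ has expected excess risk at most $\sqrt{RV/n}$ with $V=D$, for all $h$ and $\omega$ (see Subsection 3.2). Coming within a constant factor of this rate has the following cost.

**Corollary 3** *There is a universal $c>0$ such that the following holds for all $C\ge1$ and $1/c\le D\le cRn/C^2$. For every method there is a distribution $P$ of the above form such that, with probability at least $1-Ne^{-cD}$, every solution $f$ satisfies*

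$$\mathcal R_P(f)-\mathcal R_P\le C\sqrt{\frac{RD}n}\quad\Longrightarrow\quad\#SV(f)>\frac{\mathcal R_P\,n}{16C^2}.$$

We now turn to conditional probabilities. Let $X$ be a torus or a sphere with the uniform distribution $P_X$. Let $k$ be a continuous universal kernel that is invariant under translations or rotations, respectively. We assume that its eigenvalues satisfy $\mu_j\asymp j^{-1/p}$ for some $p\in(0,1)$, as they do for Laplace and Matérn kernels. The function $P(1|\cdot)$ is arbitrary, subject to $\mathcal R_P>0$.

Let $f_P:=2P(1|\cdot)-1$, and let $f_{Q,\lambda}$ minimize $\lambda\|f\|_H^2+\mathbb E_Q(y-f(x))^2$. Thus $(1+f_{Q,\lambda})/2$ is the conditional probability of $Q$, smoothed at the resolution set by $\lambda$. We fix $\lambda_n\to0$ with $n\lambda_n^{2p}\to\infty$ and measure the estimation error by

$$\mathcal E_{n,Q}(f):=\frac n{D_n}\|f-f_{Q,\lambda_n}\|^2_{L_2(P_X)},\qquad D_n:=\sum_j\Big(\frac{\mu_j}{\mu_j+\lambda_n}\Big)^2\asymp\lambda_n^{-p}.$$

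We write $Q_n\to P$ if $\|dQ_n/dP-1\|_\infty\to0$. Finally, with the residual $u(x,y):=y-f_P(x)$ we define

$$\nu_\beta:=\mathbb E_P\min\{1,|u|/\beta\},\qquad\sigma_\beta^2:=\mathbb E_P\,|u|\max\{|u|,\beta\}.$$

As $\beta$ runs through $(0,\infty)$, the value $\nu_\beta$ decreases continuously from $P_X(0<P(1|x)<1)$ to $0$.

**Theorem 4** *For all $\beta>0$ and $\delta\in(0,1)$ there is a $c>0$ with the following property. For every sequence of methods, with multiplicities $N_n$, there are $Q_n\to P$ such that*

$$Q_n^n\Big(T:\exists f\in\mathcal S(T)\text{ with }\#SV(f)\le\nu_\beta n\text{ and }\mathcal E_{n,Q_n}(f)\le(1-\delta)\sigma_\beta^2\Big)\le N_ne^{-cD_n}+o(1).$$

The methods here need not use the kernel $k$, or any kernel. The bound is attained by a convex SVM.

**Theorem 5** *Let $\beta\ge0$, let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$, and let $f_T$ minimize (1) with $\lambda=\lambda_n$ and the losses*

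$$L_i(y,t):=2\beta\big(|y-t|-\beta\xi_i\big)_++\big(|y-t|-\beta\big)_+^2 .$$

*If $Q_n\to P$ and $T\sim Q_n^n$, then $\mathcal E_{n,Q_n}(f_T)\to\sigma_\beta^2$ in probability. For $\beta>0$ we also have $\#SV(f_T)/n\to\nu_\beta$ in probability.*

For $\beta=0$ this is the least squares SVM. Since $\sigma_\beta^2>\sigma_0^2$ whenever $\nu_\beta<P_X(0<P(1|x)<1)$, matching its error requires the fraction of support vectors announced in the introduction.

**Example 5** *Smooth problems.* Divide $[0,1]^d$ into $D=\ell^d$ equal cubes, let the $A_j$ be the concentric cubes of half the side length, and let $P_X$ be uniform on their union. If $h$ is a small multiple of $\ell^{-r}$, then $P_\omega(1|\cdot)$ agrees $P_X$-almost everywhere with a function in the unit ball of the Hölder space $C^r$. By Theorem 2, solutions with $m$ support vectors have worst-case excess risk at least of order $m^{-r/(2r+d)}$, unless $\log N$ is at least of order $m^{d/(2r+d)}$. This is the minimax rate for $m$ samples (Yang, 1999). On this class, therefore, no convex kernel machine trades accuracy for sparseness at a better rate than discarding data.

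**Example 6** *Few support vectors.* For $\beta\ge2$ and $|t|\le1$, the loss in Theorem 5 equals $2\beta(1-\beta\xi_i-yt)_+$, a hinge loss with a random margin. Let $\mathcal R_{NN}:=2\,\mathbb E\,P(1|x)P(-1|x)$ be the asymptotic risk of the nearest neighbour rule. Since $\mathbb E_P|u|=2\mathcal R_{NN}$, the optimal error at any fraction $\nu\le\mathcal R_{NN}$ is exactly $4\mathcal R_{NN}^2/\nu$.

**Example 7** *Constant noise.* Suppose that $\min_yP(y|x)=R$ for all $x$. At the fraction $\nu=\nu_\beta$, the best possible efficiency is

$$\frac{\sigma_0^2}{\sigma_\beta^2}=\frac{\nu}{4R(1-R)}\quad\text{for }\nu\le2R,\qquad\frac{\sigma_0^2}{\sigma_\beta^2}=\frac{\nu-R}{(1-R)\nu}\quad\text{for }\nu\ge2R.$$

So the value $2\mathcal R_P$ known from the hinge loss is exactly where further support vectors begin to have diminishing returns.

**Remark 6** Our lower bounds are worst-case statements over a family or over a shrinking neighbourhood of $P$. This is unavoidable, since a method that disregards the data is perfect for some distribution. The multiplicity is an expectation, which the proofs use only for slightly perturbed and thinned distributions, and the solutions it counts need not be inaccurate. Finally, we count the samples on which a solution depends. A trained function can often be approximated afterwards by a shorter expansion (Cotter et al., 2013), and our results do not restrict this.

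## 3. Proofs

### 3.1 The Likelihood of a Certificate

Fix a reference distribution $P$ on $Z$. A *certificate* is a triple $c=(I,(z_i)_{i\in I},f)$ such that $z_i\notin Z_i(f)$ for all $i\in I$, and $f$ is a solution for the partial training set with these samples in $I$ and $*$ elsewhere. For randomized methods the seed is also part of $c$. By (2), every $f\in\mathcal S(T)$ and its support vectors form a certificate $c(f,T)$.

Let $q\ge0$ satisfy $\int q\,dP\le1$. Under $\mathbb E_q$ the entries of $T$ are independent, have density $q$ on $Z$, and equal $*$ with the remaining probability. We put

$$\Lambda_q(c):=\prod_{i\in I}q(z_i)\prod_{i\notin I}\Big(1-\int_{Z\setminus Z_i(f)}q\,dP\Big).$$

**Lemma 7** *There is a measure $dc$ on the certificates, independent of $q$, such that all measurable $g\ge0$ satisfy*

$$\mathbb E_q\sum_{f\in\mathcal S(T)}g(c(f,T))=\int g(c)\Lambda_q(c)\,dc .$$

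*In particular, $\int\Lambda_{(1-\vartheta)q}\,dc\le N$ for all probability densities $q$ and all $\vartheta\in[0,1]$.*

**Proof** Define $dc$ by integrating over the seed, summing over $I$, integrating $(z_i)_{i\in I}$ with respect to $P^I$, and summing over the $f$ that complete a certificate. By repeated use of (2), a certificate is of the form $c(f,T)$ if and only if $T$ has the given samples in $I$ and its $i$-th entry lies in $Z_i(f)\cup\{*\}$ for each $i\notin I$. Integrating first over the entries outside $I$ gives the formula. For the last assertion take $g=1$. ∎

The next lemma is the key to both lower bounds.

**Lemma 8** *Let $Q$ be a distribution with density $q>0$, and let $a\le1/2$ and $\vartheta\in[0,1)$. Let $\Delta$ be a random function on $Z$ with finitely many realizations such that $|\Delta|\le a$, $\int\Delta\,dQ=0$, $\mathbb E\Delta(z)=0$ for all $z$, and*

$$\mathbb E\Big(\int g\Delta\,dQ\Big)^2\le\vartheta\int g^2dQ\qquad\text{for all }g\in L_2(Q).\tag{3}$$

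*Put $q':=(1-\vartheta)(1+\Delta)q$. Then every certificate $c$ and every random variable $W$ with $\mathbb EW=0$ satisfy*

$$\Lambda_q(c)\le e^{\Gamma(c)}\,\mathbb E\big[e^W\Lambda_{q'}(c)\big],\qquad\Gamma(c):=\sum_{i\in I}\Big(\frac{\mathbb E\Delta(z_i)^2}{2(1-a)}-\log(1-\vartheta)\Big).$$

**Proof** We may assume $\Lambda_q(c)>0$. By Jensen's inequality it suffices to show $\mathbb E\log\Lambda_{q'}(c)\ge\log\Lambda_q(c)-\Gamma(c)$. We use

$$\log(1+x)\ge x-\frac{x^2}{2(1-a)}\qquad(x\ge-a).\tag{4}$$

With $x=\Delta(z_i)$, this shows that the factors with $i\in I$ lose at most $\Gamma(c)$ in total.

It remains to show that a factor with $i\notin I$ loses nothing. Its old value is $\pi:=Q(Z_i(f))>0$. Its new value is $\pi'+(1-\vartheta)d$, where

$$\pi':=\pi+\vartheta(1-\pi),\qquad d:=\int_{Z_i(f)}\Delta\,dQ .$$

We have $\mathbb Ed=0$ and $|d|\le a\pi$. Applying (3) to $g=1_{Z_i(f)}-\pi$ gives $\mathbb Ed^2\le\vartheta\pi(1-\pi)\le\pi'(\pi'-\pi)$. Since $2(1-a)\ge1$, inequality (4) yields

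$$\mathbb E\log\big(\pi'+(1-\vartheta)d\big)\ge\log\pi'-\frac{\mathbb Ed^2}{\pi'^2}\ge\log\pi'+\frac\pi{\pi'}-1\ge\log\pi.\qquad∎$$

### 3.2 The Misclassification Risk

Given $t\le t_\gamma$ and the corresponding $\rho$, we put

$$s:=\rho^{-1}\operatorname{artanh}(\gamma/\rho),\qquad\alpha:=\operatorname{artanh}\gamma-s\ge0 .$$

Then $\gamma s=\rho^2t$, and substitution gives

$$\tanh(\alpha+s)=\rho\tanh(\rho s)=\gamma,\qquad\frac{s\tanh(\rho s)}\rho=t,\tag{5}$$

$$\kappa(t,\gamma)=\alpha\gamma-\frac{\rho^2-1}2\,t-\log\frac{\cosh(\alpha+s)}{\cosh(\rho s)}.\tag{6}$$

**Proof of Theorem 2 i)** As reference we take the distribution obtained for $h=0$. For $\theta\in\mathbb R^D$ let $q_\theta(x,y):=1+hy\theta_j$ on $A_j\times Y$ and $q_\theta:=1$ elsewhere. Then $P_\omega$ has density $q_\omega$.

Given $\omega$, let $\omega_1',\dots,\omega_D'$ be independent signs with $\mathbb E\omega_j'=\omega_j/\rho$. The function $\Delta:=q_{\rho\omega'}/q_\omega-1$ is centred, has $P_\omega$-integral $0$, and satisfies

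$$|\Delta|\le a:=\frac{(\rho+1)h}{1-h},\qquad\mathbb E\Delta(z)^2\le v:=\frac{(\rho^2-1)h^2}{(1-h)^2}.$$

Its restrictions to different cells are independent, and each cell has mass at most $1/D$. The Cauchy–Schwarz inequality on each cell therefore gives (3) with $\vartheta:=v/D$. If $h$ and $1/D$ are small enough, Lemma 8 applies, and all certificates with $|I|\le tD/h^2$ satisfy

$$\Gamma(c)\le\Gamma:=\Big(\frac{\rho^2-1}2\,t+\delta\Big)D .$$

Fix such a certificate and write $\Lambda_\omega:=\Lambda_{q_\omega}(c)$ and $\Lambda'_{\omega'}:=\Lambda_{(1-\vartheta)q_{\rho\omega'}}(c)$. For $g\in\{-1,1\}^D$ we use the centred variable $W:=\langle g,s\omega-\rho s\omega'\rangle$ and obtain

$$e^{\alpha\langle g,\omega\rangle}\Lambda_\omega\le e^\Gamma\,\mathbb E\big[e^{(\alpha+s)\langle g,\omega\rangle-\rho s\langle g,\omega'\rangle}\Lambda'_{\omega'}\,\big|\,\omega\big].$$

Now let $\omega$ be uniformly distributed. Then so is $\omega'$, and given $\omega'$ the $\omega_j$ are independent with means $\omega_j'/\rho$. By (5),

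$$\mathbb E\big[e^{(\alpha+s)g_j\omega_j}\,\big|\,\omega'\big]=\cosh(\alpha+s)\big(1+g_j\omega_j'\tanh(\rho s)\big)=\frac{\cosh(\alpha+s)}{\cosh(\rho s)}\,e^{\rho sg_j\omega_j'}.$$

Together with (6) this gives

$$\mathbb E\big[e^{\alpha(\langle g,\omega\rangle-\gamma D)}\Lambda_\omega\big]\le e^{-(\kappa-\delta)D}\,\mathbb E\Lambda'_{\omega'} .\tag{7}$$

The left side is convex in $g$, so (7) holds for all $g\in[-1,1]^D$.

Let $g_j$ be the mean of $\operatorname{sign}f$ over $A_j$, where $f$ is the decision function of $c$. The excess risk of $f$ is at least $Rh(1-\langle g,\omega\rangle/D)$. Hence $f$ can be good for $\omega$ only if $\langle g,\omega\rangle\ge\gamma D$, and in this case the exponential on the left of (7) is at least $1$. We integrate (7) over all certificates with $|I|\le tD/h^2$ and apply Lemma 7 on both sides. It follows that the expected number of good solutions, averaged over $\omega$, is at most $Ne^{-(\kappa-\delta)D}$. ∎

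**Proof of Theorem 2 ii)** Choose $t'<t$ and $\gamma'>\gamma$ with $\kappa(t',\gamma')<\kappa+\delta/2$. Let $\rho,s,\alpha$ now belong to $(t',\gamma')$, and put $J:=\lceil s/h\rceil$.

A run starts with counters $w_1=\dots=w_D=0$ and draws positions $i$ uniformly with replacement. If $x_i\in A_j$ and $|w_j|<J$, it adds $y_i$ to $w_j$. It stops when no further update is possible, which happens almost surely. Its decision function is $w_j/J$ on $A_j$ and $1$ elsewhere. This is stochastic gradient descent for the ramp loss $\min\{2,(1-yf(x))_+\}$, so the runs form a method by Examples 3 and 4.

Let $n_j$ be the number of samples in $A_j$, and let $h_j$ be the mean of $\omega_jy_i$ over them. The variables $n_j$ and $n_jh_j$ have means $2Rn/D$ and $2Rnh/D$, and variances at most $2Rn/D$. Hence

$$\frac{Dn_j}{2Rn}\to1\quad\text{and}\quad\frac{Dn_jh_j}{2Rnh}\to1\qquad\text{in }L_2.\tag{8}$$

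Consequently there are $\varepsilon_n\to0$ such that, with probability tending to 1, all but $\varepsilon_nD$ cells satisfy $|h_j/h-1|\le\varepsilon_n$. We call these cells regular and fix such a training set.

Within a run, the processes $\omega_jw_j$ are independent random walks with steps $\pm1$ and drifts $h_j$, stopped at $\pm J$. Let $G_j:=\omega_j\operatorname{sign}w_j$ at the end of the run, and let $\tau_j$ be $h^2$ times the number of steps in cell $j$. The run has at most $h^{-2}\sum_j\tau_j$ support vectors and excess risk $Rh(1-\sum_jG_j/D)$. The gambler's ruin formula gives

$$\mathbb E\tau_j=h^2J\,\frac{\tanh(J\operatorname{artanh}h_j)}{h_j}\le h^2J^2,\tag{9}$$

understood by continuity for $h_j\in\{0,\pm1\}$, while $\tau_j=0$ for empty cells. So with probability tending to 1 the irregular cells contribute $o(D)$ to both sums. They are independent of the regular cells.

By Donsker's theorem, $(G_j,\tau_j)$ converges in law, uniformly over regular cells, to the exit side $G$ and exit time $\tau$ from $(-s,s)$ of a Brownian motion with drift 1. By Girsanov's formula,

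$$\mathbb E\,e^{\alpha G-(\rho^2-1)\tau/2}=\frac{\cosh(\alpha+s)}{\cosh(\rho s)} .$$

For fixed $s$ this identity holds for all $\alpha$ and all $\rho>0$.

We tilt the law of each regular pair by a density proportional to $e^{\alpha G_j-(\rho^2-1)\tau_j/2}$. Since $\rho>1$, the normalizing constants and the tilted first and second moments converge. Differentiating the last identity and using (5), we see that the tilted means tend to $\gamma'$ and $t'$. By Chebyshev's inequality, with tilted probability tending to 1,

$$\sum_jG_j=(\gamma'+o(1))D,\qquad\sum_j\tau_j=(t'+o(1))D.\tag{10}$$

On this event the density of the original law with respect to the tilted law is $e^{-(\kappa(t',\gamma')+o(1))D}$, by (6). Each run thus satisfies (10) with probability at least $e^{-(\kappa+\delta/2)D}$ for large $n$. The runs are independent given $T$, so with probability tending to 1 one of them does.

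The training error of a run is a constant minus $\frac1{2n}\sum_jn_jh_jG_j$. By (8), $\sum_jn_jh_jG_j$ equals $2Rnh\,(\sum_jG_j/D+o(1))$ in probability, uniformly over all sign vectors. The selected run therefore has $\sum_jG_j\ge(\gamma'-o(1))D$, and it is good.

If $t>t_\gamma$, choose $\gamma'>\gamma$ with $t':=t_{\gamma'}<t$. Then $\rho=1$ and $\alpha=0$. By (9), $\mathbb E\tau_j\to s\tanh s=\mathbb E\tau$ for regular cells, so these $\tau_j$ are uniformly integrable. The weak law of large numbers now gives (10) without tilting. ∎

**Proof of Corollary 3** Apply Theorem 2 *i)* with $\gamma=1/2$, $t=1/4<t_{1/2}$, $\delta=\kappa/2$ and $h=2C\sqrt{D/(Rn)}$. Then $(1-\gamma)Rh=C\sqrt{RD/n}$ and $tD/h^2=Rn/(16C^2)$. Finally, $R\ge\mathcal R_P$. ∎

We also verify the claim about majority votes. By Chernoff's bound, the vote in one cell is wrong or tied with probability at most

$$\Big(1-\frac{2R}D\big(1-\sqrt{1-h^2}\big)\Big)^n\le e^{-nRh^2/D}.$$

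The expected excess risk is therefore at most $2Rh\,e^{-nRh^2/D}\le\sqrt{RD/n}$.

### 3.3 Invariant Kernels

From now on we write $\lambda=\lambda_n$ and $D=D_n$, so that $D\to\infty$ and $D^2/n\to0$. Let $(e_j)$ be an orthonormal basis of $L_2(P_X)$ consisting of eigenfunctions of $k$. Put $w_j:=\mu_j/(\mu_j+\lambda)$ and define the $\ell_2$-valued maps

$$\phi(x):=\big(\sqrt{w_j}\,e_j(x)\big)_j,\qquad\chi(x):=\big(w_je_j(x)\big)_j .$$

By invariance, the sum of the $e_j^2$ over any eigenspace is constant. Together with Bessel's inequality this gives

$$\|\chi(x)\|^2=D,\qquad\|\phi(x)\|^2=\sum_jw_j=O(D),\qquad\|\mathbb E_Pg\chi\|\le\|\mathbb E_Pg\phi\|\le\|g\|_{L_2(P)}.\tag{11}$$

The elements of $H$ are the functions $g_b:=\langle b,\phi(\cdot)\rangle$ with $b\in\ell_2$. Such a function has Fourier coefficients $\sqrt{w_j}\,b_j$, and

$$\|g_b\|_{L_2(P_X)}^2+\lambda\|g_b\|_H^2=\|b\|^2.$$

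We also put $\bar\beta:=\max\{\beta,2\}$ and $u_\lambda(x,y):=y-f_{P,\lambda}(x)$. Comparison with $f=0$ shows $\mathbb E_Pu_\lambda^2\le1$. Since $w_j\to1$ for every $j$, we have $u_\lambda\to u$ in $L_2(P)$.

**Lemma 9** *Let $q=dQ/dP$ satisfy $|q-1|\le a\le1/2$, and put $b_0:=\mathbb E_P(q-1)u_\lambda\phi$. Then $f_{Q,\lambda}=f_{P,\lambda}+g_b$ with $\|b-b_0\|\le2a\|b_0\|$. In particular, $Q_n\to P$ implies $f_{Q_n,\lambda}\to f_P$ in $L_2(P_X)$.*

**Proof** Under $P$, the regularized least squares risk of $f_{P,\lambda}+g_b$ is a constant plus $\|b\|^2$. Passing to $Q$ adds $\mathbb E_P(q-1)(u_\lambda-g_b)^2$. Up to a constant this equals $-2\langle b,b_0\rangle+\langle b,Eb\rangle$, where $E$ is symmetric and $\|E\|\le a$. The minimizer is therefore $b=(1+E)^{-1}b_0$. The last assertion follows because $\|b_0\|\le a$ by (11). ∎

### 3.4 The Lower Bound for Conditional Probabilities

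The following argument can be seen as an exponential form of the van Trees inequality (see Gill and Levit, 1995).

**Proof of Theorem 4** Let $\varepsilon>0$ be a constant to be fixed at the end. Choose $M=M_n\to\infty$ so slowly that $M^4/D\to0$ and $M^9D^2/n\to0$. Put

$$K:=\lceil MD\rceil,\qquad v:=\varepsilon/n .$$

Let $\Theta$ and $\Theta'$ be the centred balls in $\mathbb R^K$ with radii $M^2\sqrt{vK}$ and $(M^2+1)\sqrt{vK}$. Their volume ratio is $(1+M^{-2})^K=e^{o(D)}$.

*The distributions.* Let $\chi_K$ consist of the first $K$ coordinates of $\chi$, and define

$$\psi:=\operatorname{sign}(u)\max\{|u|,\beta\},\qquad S:=\psi\chi_K-\mathbb E_P\psi\chi_K,\qquad q_\theta:=1+\langle\theta,S\rangle .$$

We have $|\psi|\le\bar\beta$, and (11) gives

$$\|S\|\le|\psi|\sqrt D+\bar\beta.\tag{12}$$

Hence $|q_\theta-1|\le a$ for all $\theta\in\Theta'$, where $a=O(M^{5/2}D/\sqrt n)\to0$. So for large $n$ each $q_\theta$ is the density of a distribution $Q_\theta$, and $Q_\theta\to P$ uniformly in $\theta$. It suffices to prove the asserted bound on average, with $\theta$ uniform on $\Theta$ and $T\sim Q_\theta^n$.

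*Linearizing the target.* Consider the symmetric matrix $B:=\mathbb E_P\,u_\lambda\psi\,\chi_K\chi_K^\top$. We have $\mathbb E_Pu\psi=\sigma_\beta^2$, $\|\chi_K\|^2\le D$, and

$$\mathbb E_P\big(D-\|\chi_K\|^2\big)=\sum_{j>K}w_j^2=O(K^{1-1/p}/\lambda)=o(D).$$

Using these facts and $u_\lambda\to u$ for the trace, and applying (11) to each column of $B$, we obtain

$$\operatorname{tr}B=(\sigma_\beta^2+o(1))D,\qquad\operatorname{tr}B^2\le\bar\beta^2D.\tag{13}$$

By Lemma 9, the vector of the first $K$ Fourier coefficients of $f_{Q_\theta,\lambda}-f_{P,\lambda}$ lies within $2a\|b_0\|$ of

$$\mathbb E_P\langle\theta,S\rangle u_\lambda\chi_K=B\theta-\langle\theta,\mathbb E_P\psi\chi_K\rangle\,\mathbb E_Pu_\lambda\chi_K .$$

Every $w\in\mathbb R^K$ satisfies $\mathbb E\langle\theta,w\rangle^2\le M^4v\|w\|^2$. By (11) and (12), the last term above has mean square $O(M^4/n)$, and $a^2\,\mathbb E\|b_0\|^2=O(a^2M^4D/n)$. Both quantities are $o(D/n)$.

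For a square integrable decision function $f$, let $\hat f\in\mathbb R^K$ contain the first $K$ Fourier coefficients of $f-f_{P,\lambda}$. We have shown that, outside a set of $\theta$ of probability $o(1)$, the inequality $\mathcal E_{n,Q_\theta}(f)\le(1-\delta)\sigma_\beta^2$ implies

$$\|B\theta-\hat f\|\le r:=\sigma_\beta\sqrt{(1-\delta/2)D/n}.\tag{14}$$

*Using sparseness.* We have $\psi^2=\beta^2+(u^2-\beta^2)_+$ and $\beta^2\nu_\beta+\mathbb E_P(u^2-\beta^2)_+=\sigma_\beta^2$. Apply Chebyshev's inequality to $\sum_{i\le n}(u(z_i)^2-\beta^2)_+$. This yields $\eta_n\to0$ such that, with probability tending to 1, all index sets with $|I|\le\nu_\beta n$ satisfy

$$\sum_{i\in I}\psi(z_i)^2\le(\sigma_\beta^2+\eta_n)\,n.\tag{15}$$

It remains to bound the expected number of solutions whose certificates satisfy (14) and (15).

*The perturbation.* Let $\zeta\in\mathbb R^K$ have independent symmetric coordinates $\pm\sqrt v$ in an orthonormal eigenbasis of $B$. Then

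$$\|\zeta\|^2=vK,\quad\langle B\zeta,\zeta\rangle=v\operatorname{tr}B,\quad\|B\zeta\|^2=v\operatorname{tr}B^2,\quad\mathbb Ee^{\langle w,\zeta\rangle}\le e^{v\|w\|^2/2}.\tag{16}$$

For $\theta\in\Theta$ put $\Delta:=\langle\zeta,S\rangle/q_\theta$. Then $(1+\Delta)q_\theta=q_{\theta+\zeta}$, and $|\Delta|\le2a$ for large $n$. By (11),

$$\mathbb E\Big(\int g\Delta\,dQ_\theta\Big)^2=v\,\big\|\mathbb E_P(g-\mathbb E_Pg)\psi\chi_K\big\|^2\le2v\bar\beta^2\int g^2dQ_\theta .$$

So Lemma 8 applies with $\vartheta:=2v\bar\beta^2$. Since $n\vartheta=O(1)$, the bound (12) shows that all certificates with (15) satisfy

$$\Gamma(c)\le\Gamma:=\tfrac12\varepsilon D\,(\sigma_\beta^2+o(1)),$$

uniformly in $\theta$.

Fix such a certificate, and let $\Theta_c$ be the set of $\theta\in\Theta$ for which (14) holds. Write $\Lambda_\theta:=\Lambda_{q_\theta}(c)$ and $\Lambda_\theta':=\Lambda_{(1-\vartheta)q_\theta}(c)$. Lemma 8 with $W:=n\langle B\theta-\hat f,\zeta\rangle$ gives

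$$\int_{\Theta_c}\Lambda_\theta\,d\theta\le e^\Gamma\,\mathbb E\int_{\Theta_c}e^{n\langle B\theta-\hat f,\zeta\rangle}\Lambda'_{\theta+\zeta}\,d\theta .$$

We substitute $\theta'=\theta+\zeta$. By (16), the exponent becomes $n\langle B\theta'-\hat f,\zeta\rangle-\varepsilon\operatorname{tr}B$. By (13) and (16), the new domain is contained in

$$\big\{\theta'\in\Theta':\|B\theta'-\hat f\|\le r+\bar\beta\sqrt{vD}\big\},$$

which does not depend on $\zeta$. We enlarge the domain to this set and take the expectation over $\zeta$ inside the integral. By (16) we arrive at

$$\int_{\Theta_c}\Lambda_\theta\,d\theta\le\exp\Big(\Gamma-\varepsilon\operatorname{tr}B+\frac{\varepsilon n}2\big(r+\bar\beta\sqrt{vD}\big)^2\Big)\int_{\Theta'}\Lambda'_{\theta'}\,d\theta' .\tag{17}$$

The exponent equals

$$\frac{\varepsilon D}2\Big(\big(\sigma_\beta\sqrt{1-\delta/2}+\bar\beta\sqrt\varepsilon\big)^2-\sigma_\beta^2+o(1)\Big).$$

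For small fixed $\varepsilon$ and large $n$, it is at most $-2c_0D$ with a constant $c_0>0$ that does not depend on the method.

Finally, we integrate (17) over the certificates with (15) and divide by the volume of $\Theta$. By Lemma 7, the expected number of solutions satisfying (14) and (15) is at most $N_ne^{-2c_0D+o(D)}$, which is at most $N_ne^{-c_0D}$ for large $n$. ∎

### 3.5 The SVM with Random Margins

**Proof of Theorem 5** The function $L_i(y,\cdot)$ is convex. Its derivative at almost every $t$ is $-2\psi_i(y-t)$, where

$$\psi_i(r):=\operatorname{sign}(r)\big(\beta1_{\{|r|>\beta\xi_i\}}+(|r|-\beta)_+\big).$$

Averaging over $\xi_i$ gives

$$\mathbb E\psi_i(r)=r,\qquad\mathbb E\psi_i(r)^2=|r|\max\{|r|,\beta\},\qquad\mathbb EL_i(y,t)=(y-t)^2 .\tag{18}$$

Moreover, $|r'-r|\le\tau$ implies

$$|\psi_i(r')-\psi_i(r)|\le l_i(r,\tau):=\tau+2\beta1_{\{||r|-\beta\xi_i|\le\tau\}},\qquad\mathbb E\,l_i(r,\tau)^2\le2\tau^2+16\beta\tau.\tag{19}$$

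Write $Q=Q_n$ and $r_i:=y_i-f_{Q,\lambda}(x_i)$, and let $F(b)$ be the value of (1) at $f_{Q,\lambda}+g_b$. By (18) and the definition of $f_{Q,\lambda}$,

$$\mathbb E[F(b)-F(0)]=\|g_b\|_{L_2(Q_X)}^2+\lambda\|g_b\|_H^2=(1+o(1))\|b\|^2 .$$

Therefore

$$F(b)-F(0)=(1+o(1))\|b\|^2-2\langle b,\bar b\rangle+V(b),\tag{20}$$

where $\bar b$ and $V(b)$ are the centred sample means of $\psi_i(r_i)\phi(x_i)$ and of $\varphi_i(g_b(x_i))$, respectively, with

$$\varphi_i(t):=-2\int_0^t\big(\psi_i(r_i-t')-\psi_i(r_i)\big)\,dt' .$$

Fix $C\ge2$ and consider the ball $\|b\|\le C\sqrt{D/n}$. On this ball (11) gives $\|g_b\|_\infty\le\tau$, where $\tau=O(D/\sqrt n)\to0$. On $[-\tau,\tau]$ the function $\varphi_i$ has Lipschitz constant $2l_i(r_i,\tau)$, and it vanishes at $0$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that applying 1-Lipschitz functions vanishing at $0$ to the coordinates of a Rademacher process increases its expected absolute supremum by a factor of at most 2. After symmetrization with independent signs $\epsilon_i$, it gives

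$$\mathbb E\sup_b|V(b)|\le\frac8n\,C\sqrt{\frac Dn}\ \mathbb E\Big\|\sum_i\epsilon_i\,l_i(r_i,\tau)\phi(x_i)\Big\|=o(D/n),$$

where the last step uses (11) and (19).

We also have $\mathbb E\|\bar b\|^2=O(D/n)$. So for large $C$, the bound $\|\bar b\|\le(C-1)\sqrt{D/n}$ holds with probability close to 1. In that case (20) shows, for any fixed $\eta\in(0,1)$ and up to an event of probability $o(1)$, that $F$ is larger on the sphere of radius $\eta\sqrt{D/n}$ around $\bar b$ than at $\bar b$. By convexity its minimizer lies inside this sphere. Hence

$$f_T=f_{Q,\lambda}+g_b\qquad\text{with}\qquad\sqrt{n/D}\,\|b-\bar b\|\to0\ \text{ in probability.}\tag{21}$$

The Fourier coefficients of $g_{\bar b}$ form the centred sample mean of $\psi_i(r_i)\chi(x_i)$. By Lemma 9 and (19), replacing $r_i$ by $u(z_i)$ changes this mean by a vector of mean square $o(D/n)$. Let $U_i$ be the centred version of $\psi_i(u(z_i))\chi(x_i)$. By (11),

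$$\|U_i\|^2=D\big(\psi_i(u(z_i))^2+o(1)\big),\qquad\mathbb E\langle U_1,U_2\rangle^2=O(D).$$

The first relation, (18) and Chebyshev's inequality show that $\frac1{nD}\sum_i\|U_i\|^2\to\sigma_\beta^2$ in probability. By the second, $\frac1{nD}\sum_{i\ne j}\langle U_i,U_j\rangle$ has second moment $O(1/D)$. Together with (21), this proves $\mathcal E_{n,Q}(f_T)\to\sigma_\beta^2$.

Now let $\beta>0$. A sample is a support vector if $|y_i-f_T(x_i)|>\beta\xi_i$, and it is not if $|y_i-f_T(x_i)|<\beta\xi_i$. By (11) and (21), $\|f_T-f_{Q,\lambda}\|_\infty\to0$ in probability. So for every fixed $\eta>0$, with probability tending to 1, the ratio $\#SV(f_T)/n$ lies between the fractions of samples with $|r_i|>\beta\xi_i+\eta$ and with $|r_i|\ge\beta\xi_i-\eta$. Both fractions concentrate around their means. These means are within $\eta/\beta$ of $\mathbb E\min\{1,|r_1|/\beta\}$, which tends to $\nu_\beta$ by Lemma 9. ∎
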